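# Correlation-Free Statistics and the Absolute Maximum of a Normal Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a standard bivariate normal vector $(X,Y)$, the distribution of $|\max(X,Y)|$ does not depend on the correlation. For a single centered normal vector with $n\ge3$ coordinates and unit variances, it is shown that a permutation-symmetric event whose probability is free of the correlation matrix has probability $0$, $1/2$, or $1$. The only continuous statistics distributed as $|X_1|$ under all centered normal laws with equal variances are shown to be $|X_i|$ and $|\max(\pm X_i,\pm X_j)|$. Finally, Mulgund's simplex inequality is strengthened to a sharp lower bound for the distribution function of $|\max(X_1,\dots,X_n)|$ in the unit-variance normal case.

## 1. Introduction

Jiang and Perlman (2012) studied the following identity, which arose in Jiang (2009). If $(X,Y)$ is standard bivariate normal with any correlation, then
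$$|\max(X,Y)|\overset d=|X|. \tag{1.1}$$
They traced (1.1) to *reverse exchangeability* (RE), the condition $(X,Y)\overset d=(-Y,-X)$. They also showed that it fails for the maximum of three or more variables, even independent normal ones, and obtained stochastic inequalities in its place.

This leaves open whether another function of $n\ge3$ variables can play the role of $|\max(X,Y)|$. Such a function should be symmetric in its arguments and have a continuous distribution that is free of the correlations. Theorem 3.1 shows that none exists, however irregular. For one observation from a centered normal distribution with unit variances and $n\ge3$, a symmetric event of correlation-free probability must have probability $0$, $1/2$, or $1$. The proof rests on Theorem 2.2: every bounded function with correlation-free expectation is an odd function plus a sum of bivariate functions with correlation-free expectations.

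We then drop symmetry and require identities to hold at every value of the common variance. Theorem 4.2 shows that all such identities for bounded functions follow from reverse exchangeability of the pairs and symmetry about the origin. By Theorem 4.3, the only continuous statistics distributed as $|X_1|$ at every common variance are those already found by Jiang and Perlman, each applied to one or two coordinates.

Lastly, Theorem 5.1 determines how large $|\max(X_1,\dots,X_n)|$ can be for standard normal variables. It is stochastically largest when all correlations equal $-1/(n-1)$. This uses and strengthens the theorem of Mulgund (2026) for the maximum without absolute values.

The bivariate model in (1.1) is a standard example in the theory of ancillary statistics (Basu, 1964). The closest earlier impossibility result known to us is that of Flatto and Shepp (1990): a planar set of finite area and correlation-free probability is null. See Kagan and Malinovsky (2013) for an account. No restriction on volume is imposed here. Transforms and analytic continuation in the parameter were applied to similar tests by Wijsman (1958) and Linnik (1968), and we borrow that idea. We do not classify the bivariate correlation-free statistics at a single fixed variance.

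## 2. Correlation-Free Statistics for Multivariate Normal Distributions

Let $\mathcal R_n$ be the set of positive definite $n\times n$ correlation matrices $R=(\rho_{ij})$. We identify it with an open convex subset of $\mathbb R^D$, $D=\binom n2$, through the entries above the diagonal. The symbols $\mathrm E_\Sigma$ and $\Pr_\Sigma$ refer to $\mathbf X=(X_1,\dots,X_n)\sim N_n(0,\Sigma)$, and $\varphi,\Phi$ are the standard normal pdf and cdf. All sets and functions are Borel, and "a.e." refers to Lebesgue measure. A function $f$ is *even* if $f(-x)=f(x)$.

**Definition 2.1.** A statistic $T(\mathbf X)$ is *correlation-free (CF)* if its distribution under $N_n(0,R)$ is the same for all $R\in\mathcal R_n$. A set is CF if its indicator is. A bounded function $\psi$ is *correlation-free in mean (CFM)* if $\mathrm E_R\psi$ is the same for all $R\in\mathcal R_n$.

**Theorem 2.2.** *Let $n\ge3$ and let $\psi:\mathbb R^n\to\mathbb R$ be bounded. The following are equivalent.*

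*(i) $\psi$ is CFM.*

*(ii) $\mathrm E_R\psi$ is constant over the matrices with $\rho_{ij}=\lambda_i\lambda_j$ $(i\ne j)$, as $\lambda$ ranges over some nonempty open subset of $(-1,1)^n$.*

*(iii) There are bounded even CFM functions $\psi_{ij}$ on $\mathbb R^2$ such that*
$$\psi(x)+\psi(-x)=\sum_{i<j}\psi_{ij}(x_i,x_j)\quad\text{a.e.} \tag{2.1}$$

Theorem 2.2 will follow from two propositions on Fourier transforms. For a Schwartz function $k$, put $\hat k(\xi)=\int e^{i\xi'x}k(x)\,dx$. For bounded $f$, define the tempered distribution $f^*$ by $\langle f^*,\hat k\rangle=\int fk$. Then $f^*$ inherits every orthogonal symmetry of $f$, and
$$\mathrm E_\Sigma f=\langle f^*,e^{-\xi'\Sigma\xi/2}\rangle. \tag{2.2}$$
Set $q(\xi)=(\xi_i\xi_j)_{i<j}\in\mathbb R^D$ and
$$L(z)=\big\langle f^*,\ e^{-|\xi|^2/2-z'q(\xi)}\big\rangle,\qquad z\in\mathcal R_n+i\mathbb R^D. \tag{2.3}$$
As an element of the Schwartz space, the exponential depends holomorphically on $z$. Hence $L$ is holomorphic on this connected tube, and $L(R)=\mathrm E_Rf$ for $R\in\mathcal R_n$.

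The role of the condition $n\ge3$ is that $q(\xi)$ determines $\xi$ up to sign once three coordinates of $\xi$ are nonzero.

**Proposition 2.3.** *If $n\ge3$ and $f$ is bounded, even, and CFM, then $f^*$ vanishes on the open set $\{\xi_i\xi_j\xi_l\ne0\}$ for all distinct $i,j,l$.*

*Proof.* Take $(i,j,l)=(1,2,3)$. Subtracting a constant from $f$ changes $f^*$ only at the origin, so assume that $\mathrm E_Rf\equiv0$. Then $L$ vanishes on the whole tube. In particular $L(i\omega)=0$ for all $\omega\in\mathbb R^D$.

Any $g\in C_c^\infty(\mathbb R^D)$ can be written as $g(y)=\int e^{-i\omega'y}G(\omega)\,d\omega$ with $G$ a Schwartz function. Each Schwartz seminorm of $e^{-|\xi|^2/2-i\omega'q(\xi)}$ grows at most polynomially in $\omega$. We may therefore integrate inside the pairing to obtain
$$\big\langle f^*,\ e^{-|\xi|^2/2}g(q(\xi))\big\rangle=\int L(i\omega)G(\omega)\,d\omega=0. \tag{2.4}$$

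On the open set $O=\{y\in\mathbb R^D: y_{12}y_{13}y_{23}>0\}$, define the smooth map
$$s(y)=\Big(s_1,\frac{y_{12}}{s_1},\dots,\frac{y_{1n}}{s_1}\Big),\qquad s_1=\sqrt{y_{12}y_{13}/y_{23}}.$$
We have $q(\xi)\in O$ if and only if $\xi_1\xi_2\xi_3\ne0$, and in that case $s(q(\xi))=\operatorname{sign}(\xi_1)\,\xi$.

Let $\chi$ be smooth with compact support in $V=\{\xi_1>0,\ \xi_2\xi_3\ne0\}$. Choose $\eta\in C_c^\infty(O)$ equal to $1$ on $q(\operatorname{supp}\chi)$, and put $g=\eta\cdot(\chi\circ s)$, extended by zero outside $O$. Then
$$g(q(\xi))=\chi(\xi)+\chi(-\xi)\quad\text{for all }\xi.$$
Since $f^*$ is even, (2.4) gives $\langle f^*,e^{-|\xi|^2/2}\chi\rangle=0$. Thus $f^*$ vanishes on $V$, and by evenness on $-V$. $\square$

Let $P_i$ be the operator that integrates out $x_i$ against $\varphi(x_i)\,dx_i$.

**Proposition 2.4.** *Let $I\subseteq\{1,\dots,n\}$. If $f$ is bounded and $f^*$ vanishes on $\{\xi:\xi_i\ne0\ \forall i\in I\}$, then $\prod_{i\in I}(1-P_i)f=0$ a.e.*

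*Proof.* Let $h_1,\dots,h_n$ be Schwartz functions on $\mathbb R$. Put $k_i=h_i-(\int h_i)\varphi$ for $i\in I$ and $k_i=h_i$ otherwise. Then
$$\int\Big[\prod_{i\in I}(1-P_i)f\Big]\prod_{i=1}^n h_i(x_i)\,dx=\int f\prod_{i=1}^n k_i(x_i)\,dx, \tag{2.5}$$
and it suffices to show that this is always zero.

Choose a Schwartz function $K$ on $\mathbb R$ such that $\hat K$ has compact support and equals $1$ near $0$. Set $K_t(x)=K(x/t)/t$. As $\epsilon\downarrow0$, $k_i*K_\epsilon\to k_i$ in $L^1$. For $i\in I$ we have $\int k_i=0$, so also
$$\|k_i*K_{1/\epsilon}\|_1\le\int|k_i(y)|\,\|K(\cdot-\epsilon y)-K\|_1\,dy\to0.$$

On the right side of (2.5), replace $k_i$ by $k_i*(K_\epsilon-K_{1/\epsilon})$ for $i\in I$ and by $k_i*K_\epsilon$ otherwise. The transform of the new product is compactly supported in the open set where $f^*$ vanishes, so the new integral is zero. Because $f$ is bounded, we may let $\epsilon\downarrow0$. $\square$

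*Proof of Theorem 2.2.* Put $f(x)=\psi(x)+\psi(-x)$, so that $\mathrm E_Rf=2\mathrm E_R\psi$. Clearly (iii) $\Rightarrow$ (i) $\Rightarrow$ (ii).

(ii) $\Rightarrow$ (i). For a multi-index $\gamma=(\gamma_{ij})_{i<j}$, define $d(\gamma)$ by $q(\xi)^\gamma=\xi^{d(\gamma)}$. Note that $|d(\gamma)|=2|\gamma|$. With $\mu_\alpha=\langle f^*,\xi^\alpha e^{-|\xi|^2/2}\rangle$, the Taylor series of $L$ at $0$ is
$$L(z)=\sum_\gamma(-1)^{|\gamma|}\mu_{d(\gamma)}\frac{z^\gamma}{\gamma!}.$$
Hence, for $\alpha$ in the range of $d$, the coefficient of $\lambda^\alpha$ in $L(q(\lambda))$ is
$$(-1)^{|\alpha|/2}\mu_\alpha\sum_{\gamma:\,d(\gamma)=\alpha}\frac1{\gamma!}.$$
The function $L(q(\lambda))$ is real-analytic on $(-1,1)^n$, so by (ii) it is constant there. Therefore $\mu_{d(\gamma)}=0$ for every $\gamma\ne0$, and $L$ is constant.

(i) $\Rightarrow$ (iii). Use the decomposition of Hoeffding (1948),
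$$f=\sum_{I\subseteq\{1,\dots,n\}}f_I,\qquad f_I=\prod_{i\notin I}P_i\prod_{i\in I}(1-P_i)f.$$
Each $f_I$ is bounded and even, and depends only on the coordinates in $I$. By Propositions 2.3 and 2.4, $f_I=0$ a.e. when $|I|\ge3$. Grouping the remaining terms gives (2.1). Varying one correlation $\rho_{ij}$ while the others remain $0$ shows that $\psi_{ij}$ is CFM. $\square$

**Example 2.5.** Boundedness cannot be dropped. Let $\psi(x)=(x_1^4-6x_1^2+3)x_2x_3$. Since $\mathrm E_R[X_2X_3\mid X_1]$ is a polynomial of degree at most two in $X_1$, it is orthogonal to the fourth Hermite polynomial. Thus $\mathrm E_R\psi=0$ for every $R$, although $\psi$ is even and is not a sum of bivariate functions. $\square$

## 3. Correlation-Free Symmetric Statistics

A set or function is called *symmetric* if it is invariant under all permutations of the coordinates. By (1.1), the plane contains symmetric CF sets of every probability. In higher dimensions we have the following result.

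**Theorem 3.1.** *Let $n\ge3$, and let $A\subseteq\mathbb R^n$ be a symmetric CF set of probability $\alpha$. Then*
$$\alpha\in\{0,\tfrac12,1\}.$$
*If $n\ge4$ and $\alpha=\frac12$, then $-A$ coincides a.e. with the complement of $A$.*

By Theorem 2.2, it is enough to assume that $\Pr_R[A]$ is constant over an open set of product correlations $\rho_{ij}=\lambda_i\lambda_j$. Applying Theorem 3.1 to the sets $\{T\le t\}$ yields:

**Corollary 3.2.** *For $n\ge3$, a real-valued symmetric CF statistic is either a.e. constant or takes two values, each with probability $\frac12$.*

In the proofs, $(X,Y)$ is standard bivariate normal with correlation $\rho\in(0,1)$, and $Z$ is an independent standard normal variable. For every bounded $h$ on $\mathbb R^2$,
$$\mathrm E|h(X,Z)-h(Y,Z)|\to0\quad\text{as }\rho\uparrow1. \tag{3.1}$$
This is clear for bounded continuous $h$. It follows in general by $L^1$ approximation, since $(X,Z)$ and $(Y,Z)$ are both $N_2(0,I)$ for every $\rho$.

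**Proposition 3.3.** *Let $k$ be a bounded symmetric function on $\mathbb R^2$ such that*
$$k(x,y)+k(x,z)+k(y,z)\in\{0,1,2\}\quad\text{a.e.} \tag{3.2}$$
*Then there is a constant $a\in\{0,\frac13,\frac23\}$ such that $\Pr[k(X,Y)=a]\to1$ as $\rho\uparrow1$.*

*Proof.* Write $t_{ijl}$ for the sum in (3.2) evaluated at $(x_i,x_j,x_l)$. Then
$$2k(x_1,x_2)-2k(x_3,x_4)=t_{123}+t_{124}-t_{134}-t_{234},$$
which is a.e. an integer between $-4$ and $4$. Fix a suitable $(x_3,x_4)$ by Fubini's theorem. We find that $k$ takes values a.e. in a finite set $F$, and that there is a constant $c$ with $2v\equiv c\pmod 1$ for all $v\in F$. By (3.1),
$$\epsilon(\rho):=\Pr[k(X,Z)\ne k(Y,Z)]\to0.$$
When $k(X,Z)=k(Y,Z)$, condition (3.2) almost surely forces $k(X,Y)\equiv-c\pmod1$. Hence
$$\Pr[k(X,Y)\equiv-c\ (\mathrm{mod}\ 1)]\to1. \tag{3.3}$$

Now fix $v\in F$ with $3v\notin\{0,1,2\}$. Put $B=\{k(X,Y)=v\}$ and $p(x)=\Pr[k(x,Z)=v]$. The three terms in (3.2) are all equal to $v$ only on a null set, so
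$$\mathrm E[1_B\,p(X)]=\Pr[k(X,Y)=k(X,Z)=v]\le\epsilon(\rho).$$
Also $\Pr[B\cap\{p(X)=0\}]=0$, because the conditional law of $Y$ given $X$ is absolutely continuous. Therefore, for every $\delta>0$,
$$\Pr[B]\le\Pr[0<p(X)<\delta]+\epsilon(\rho)/\delta.$$
The first term does not depend on $\rho$. Letting $\rho\uparrow1$ and then $\delta\downarrow0$ shows that $\Pr[B]\to0$.

Thus $k(X,Y)\in\{0,\frac13,\frac23\}$ with probability tending to one. These three numbers are distinct modulo $1$, so (3.3) selects one of them. $\square$

*Proof of Theorem 3.1.* The function $f(x)=1_A(x)+1_A(-x)$ is symmetric and takes values in $\{0,1,2\}$. Averaging (2.1) over all permutations gives a bounded symmetric $k$ such that
$$f(x)=\sum_{i<j}k(x_i,x_j)\quad\text{a.e.} \tag{3.4}$$

*Case 1: $n=3$.* Here $k$ satisfies (3.2). Taking all three correlations equal to $\rho$, we obtain from Proposition 3.3
$$2\alpha=3\,\mathrm Ek(X,Y)\to3a\in\{0,1,2\}\quad\text{as }\rho\uparrow1.$$

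*Case 2: $n\ge4$.* We show that $f$ is a.e. constant, which gives both assertions. For $z=(z_4,\dots,z_n)$, put
$$g_z(x)=\sum_{l\ge4}k(x,z_l),\qquad k_z(x,y)=k(x,y)+\frac{g_z(x)+g_z(y)}2+\frac13\sum_{4\le l<m}k(z_l,z_m).$$
By (3.4) and Fubini's theorem, $k_z$ satisfies (3.2) for a.e. $z$.

Take two such points $z,z'$ and set $\Delta=g_z-g_{z'}$. Applying Proposition 3.3 to $k_z$ and $k_{z'}$ and subtracting, we see that $\Delta(X)+\Delta(Y)$ converges in probability to a constant. By (3.1), so does $2\Delta(X)$. The law of $\Delta(X)$ does not depend on $\rho$, so $\Delta$ is a.e. constant.

Let $k^\circ(x,w)=k(x,w)-\mathrm Ek(Z,w)$. We have shown that
$$\sum_{l\ge4}k^\circ(x,z_l)=\sum_{l\ge4}k^\circ(x,z_l')\quad\text{for a.e. }(x,z,z').$$
A sum of bounded iid variables is degenerate only if its terms are. Hence, for a.e. $x$, the function $k^\circ(x,\cdot)$ is a.e. constant. Thus $k$ is a.e. a function of $x$ plus a function of $w$, and by symmetry $k(x,w)=h(x)+h(w)$ a.e. for a bounded $h$. Consequently
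$$f(x)=(n-1)\sum_{i=1}^nh(x_i)\quad\text{a.e.}$$
If the support of the law of $h(Z)$ contained two points, the support of the law of $f(\mathbf X)$ under $N_n(0,I)$ would contain at least $n+1$ points. This is impossible, since $f$ takes at most three values. $\square$

**Example 3.4** (Combining $p$-values). Let $p_i=1-\Phi(X_i)$, where $\mathbf X\sim N_n(0,R)$ under the null hypothesis and $R$ is unknown. For $n=2$, (1.1) shows that
$$2\big[1-\Phi(|\max(X_1,X_2)|)\big]$$
is a symmetric function of $p_1,p_2$ that is exactly uniform for every correlation. For $n\ge3$, no symmetric nonrandomized rule has null rejection probability exactly $0.05$ for every $R$. The same holds for two-sided $p$-values. Thus the approximate insensitivity to correlation of the Cauchy combination test (Liu and Xie, 2020) cannot be made exact at that level by any symmetric nonrandomized modification. $\square$

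**Example 3.5.** The value $\frac12$ in Theorem 3.1 is attained by $\{x_1+\dots+x_n>0\}$.

The theorem fails if $R$ is restricted to the one-parameter intraclass family $\rho_{ij}\equiv\rho$. There the law of the vector of differences $X_i-X_j$ depends on $\rho$ only through the scale factor $\sqrt{1-\rho}$. For $n\ge3$, the ratio of order statistics $(X_{(2)}-X_{(1)})/(X_{(n)}-X_{(1)})$ therefore has a continuous distribution free of $\rho$.

It also fails for two independent observations $\mathbf X,\mathbf Y\sim N_n(0,R)$, since $\sum X_i/\sum Y_i$ is standard Cauchy. So is $n^{-1}\sum X_i/Y_i$, by a theorem of Pillai and Meng (2016). $\square$

## 4. Converse Results for Reverse Exchangeability

We now consider identities that hold under $N_n(0,\sigma^2R)$ for every $\sigma>0$, as (1.1) does.

**Definition 4.1.** The random vector $\mathbf X$ is *pairwise reverse exchangeable (PRE)* if $\mathbf X\overset d=-\mathbf X$ and $(X_i,X_j)$ is RE for all $i<j$.

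Equivalently, $\mathbf X\overset d=-\mathbf X$ and every pair is exchangeable. Every centered elliptical vector whose scale matrix has equal diagonal entries is PRE.

**Theorem 4.2.** *Let $n\ge2$ and let $\psi:\mathbb R^n\to\mathbb R$ be bounded. The following are equivalent.*

*(i) For each $\sigma>0$, $\mathrm E_{\sigma^2R}\psi$ is the same for all $R\in\mathcal R_n$.*

*(ii) Equation (2.1) holds with bounded even functions $\psi_{ij}$ that satisfy*
$$\psi_{ij}(s,t)+\psi_{ij}(t,s)=g_{ij}(|s|)+g_{ij}(|t|)\quad\text{a.e.} \tag{4.1}$$
*for some bounded $g_{ij}$.*

*(iii) There is a bounded $g$ such that $\mathrm E\psi(\mathbf X)=\mathrm Eg(|X_1|)$ for every PRE vector $\mathbf X$ with a pdf.*

*Proof.* Clearly (iii) $\Rightarrow$ (i). Since the pairs of a PRE vector are exchangeable, (ii) implies (iii) with $g=\frac12\sum_{i<j}g_{ij}$.

Assume (i). Then (2.1) holds with bounded even $\psi_{ij}$, trivially for $n=2$ and by Theorem 2.2 for $n\ge3$. Varying one correlation at a time shows that each $\psi_{ij}$ has property (i) in dimension two. So does $f(s,t)=\psi_{ij}(s,t)+\psi_{ij}(t,s)$. By (2.2),
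$$\big\langle f^*,\ e^{-v|\xi|^2/2-c\xi_1\xi_2}\big\rangle,\qquad|c|<v,$$
does not depend on $c$. Differentiating at $(v,c)=(1,0)$, at least once in $c$, gives
$$\big\langle\xi_1\xi_2f^*,\ p(\xi)e^{-|\xi|^2/2}\big\rangle=0 \tag{4.2}$$
for every polynomial $p$ in $|\xi|^2$ and $\xi_1\xi_2$.

These are the polynomials in $(\xi_1+\xi_2)^2$ and $(\xi_1-\xi_2)^2$, that is, the polynomials invariant under reflection in both lines $\xi_2=\pm\xi_1$. The distribution $\xi_1\xi_2f^*$ is invariant under the same reflections. By averaging, (4.2) holds for every polynomial $p$.

The Hermite functions span a dense subspace of the Schwartz space, so $\xi_1\xi_2f^*=0$. Proposition 2.4 now gives $f=P_1f+P_2f-P_1P_2f$ a.e. Since $f$ is symmetric and even, this is (4.1). $\square$

Jiang and Perlman (2012, Theorem 2.4 and Corollary 2.13) show that the following six statistics have the same distribution when $(X,Y)$ is both exchangeable and RE:
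$$|X|,\quad|Y|,\quad|\max(X,Y)|,\quad|\min(X,Y)|,\quad|\max(X,-Y)|,\quad|\min(X,-Y)|.$$
No continuous statistic can be added to this list, even if more variables are available.

**Theorem 4.3.** *Let $n\ge2$ and let $T:\mathbb R^n\to\mathbb R$ be continuous. Then $T(\mathbf X)\overset d=|X_1|$ under $N_n(0,\sigma^2R)$ for all $\sigma>0$ and all $R\in\mathcal R_n$ if and only if $T$ is one of the $2n^2-n$ functions*
$$|x_i|\quad(1\le i\le n),\qquad|\max(\pm x_i,\pm x_j)|\quad(1\le i<j\le n), \tag{4.3}$$
*where the two signs are chosen independently.*

*Proof.* Sufficiency follows from (1.1) applied to $(\pm X_i,\pm X_j)/\sigma$. We prove necessity in three steps.

*Step 1.* For bounded continuous $h$, the function $\psi=h\circ T$ satisfies Theorem 4.2(i). The function $g$ in (iii) then satisfies $\mathrm Eg(\sigma|Z|)=\mathrm Eh(\sigma|Z|)$ for all $\sigma$, where $Z$ is standard normal. By uniqueness of Laplace transforms, $g=h$ a.e. on $(0,\infty)$. Thus $T(\mathbf X)\overset d=|X_1|$ for every PRE vector with a pdf.

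Fix $x\in\mathbb R^n$. Obtain $\mathbf V$ by permuting $x$ uniformly at random and multiplying the whole vector by an independent fair sign. If $\mathbf W\sim N_n(0,I)$ is independent of $\mathbf V$, then $\mathbf V+\epsilon\mathbf W$ is PRE and has a pdf. Letting $\epsilon\downarrow0$ gives $T(\mathbf V)\overset d=|V_1|$. Since $\Pr[\mathbf V=x]>0$,
$$T(x)\in\{|x_1|,\dots,|x_n|\}. \tag{4.4}$$

Call $x$ *generic* if the $|x_i|$ are distinct. For generic $x$, let $\nu_i(x)$ count how many of $T(x),T(-x)$ equal $|x_i|$. The $\nu_i$ are locally constant, they sum to $2$, and
$$f_h(x):=h(T(x))+h(T(-x))=\sum_i\nu_i(x)\,h(|x_i|). \tag{4.5}$$

*Step 2.* Write $x=(s,t,z)$ with $z\in\mathbb R^{n-2}$, and define
$$\Gamma_z(s,s';t,t')=f_h(s,t,z)-f_h(s,t',z)-f_h(s',t,z)+f_h(s',t',z).$$
We show that $\Gamma_z\equiv0$ for every $h$. By (2.1), $\Gamma_z$ is a.e. equal to the corresponding increment of $\psi_{12}$, which is even and satisfies (4.1). By continuity, $\Gamma_z$ does not depend on $z$, and everywhere
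$$\Gamma_z(s,s';t,t')=\Gamma_z(-s,-s';-t,-t')=-\Gamma_z(t,t';s,s'). \tag{4.6}$$

Fix $z$ whose coordinates have distinct nonzero absolute values. Let $Q$ be the square $\{|s|,|t|<\min_l|z_l|\}$, or $Q=\mathbb R^2$ if $n=2$. By (4.4) and continuity, for either sign the set where $T(\pm(s,t,z))=|z_l|$ is both open and closed in $Q$. Hence each $\nu_l$ with $l\ge3$ is constant on the generic points of $Q$, and so is $\nu_1+\nu_2$. Moreover, $\nu_1$ takes constant values $a_N,a_S,a_E,a_W$ on the four parts of $Q$ where, respectively,
$$t>|s|,\qquad t<-|s|,\qquad s>|t|,\qquad s<-|t|.$$

Take generic points $(s,t),(s,t')\in Q$ with $s>0$. Choose $s'$ with $|s'|<s$ and $|s'|\ne|t|,|t'|$. Let $h$ equal $1$ at $s$ and vanish at $|s'|,|t|,|t'|$ and all $|z_l|$. Suppressing $z$, and using that $\nu_1+\nu_2$ is constant, we obtain from (4.5) and (4.6)
$$\nu_1(s,t)-\nu_1(s,t')=\nu_1(-s,-t)-\nu_1(-s,-t')=\nu_1(t,s)-\nu_1(t',s).$$
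We apply this three times.

- For $t>s>|t'|$, the first and third expressions give $a_N-a_E=a_E-a_N$.
- For $t<-s$ and $|t'|<s$, they give $a_S-a_E=a_W-a_N$.
- For $t>s$ and $t'<-s$, the first two expressions give $a_N-a_S=a_S-a_N$.

Thus all four values agree. By (4.5) and continuity, $\Gamma_z$ vanishes on all rectangles in $Q$, for every $h$. Since $Q$ can be made arbitrarily large and $\Gamma_z$ does not depend on $z$, we have $\Gamma_z\equiv0$. The same holds for every pair of coordinates.

*Step 3.* Let two generic points differ only in coordinate $j$, and let $i\ne j$. Apply Step 2 to the pair $(i,j)$, with $h$ equal to $1$ at $|x_i|$ and $0$ at the other absolute values involved. This shows that $\nu_i$ agrees at the two points. So does $\nu_j$, since the sum is $2$. Any two generic points are joined by a finite chain of such moves, so all the $\nu_i$ are constant.

Hence there are fixed indices $i,j$ such that $T(x)$ and $T(-x)$ are $|x_i|$ and $|x_j|$ in some order. By continuity this holds for all $x$. If $i=j$, then $T=|x_i|$.

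If $i\ne j$, then $T$ coincides with one of $|x_i|,|x_j|$ on each of the four connected components of $\{|x_i|\ne|x_j|\}$, and opposite components receive opposite choices. This leaves four functions, which are the four functions $|\max(\pm x_i,\pm x_j)|$. $\square$

**Example 4.4.** Continuity is needed in Theorem 4.3. Let $T(x)=|x_1|$ if $\sum x_i>0$ and $T(x)=|x_2|$ otherwise. For bounded $h$,
$$h(T(x))+h(T(-x))=h(|x_1|)+h(|x_2|)\quad\text{a.e.}$$
Thus $T(\mathbf X)\overset d=|X_1|$ for every PRE vector with a pdf, although $T$ depends on all $n$ coordinates. $\square$

## 5. A Sharp Bound for the Absolute Maximum

In this section correlation matrices may be singular. Write $M=\max(X_1,\dots,X_n)$, and let $R_*$ be the correlation matrix whose off-diagonal entries all equal $-1/(n-1)$. Under $R_*$ the coordinates sum to zero, so $M\ge0$.

Mulgund (2026, Theorem 1.1) proved that for every $n\ge2$, every $n\times n$ correlation matrix $R$, and every $x>0$,
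$$\Pr\nolimits_R[M\le x]\ge\Pr\nolimits_{R_*}[M\le x],\quad\text{with equality only if }R=R_*. \tag{5.1}$$
A spherical version of this one-sided inequality appears in the preprint *A proof and some consequences of the spherical cap conjecture* (2026). We show that the entire lower tail $\Pr_R[M<-x]$ can be subtracted from the left side of (5.1).

**Theorem 5.1.** *For every $n\ge3$, every $n\times n$ correlation matrix $R$, and every $x>0$,*
$$\Pr\nolimits_R[\,|M|\le x]\ge\Pr\nolimits_{R_*}[M\le x], \tag{5.2}$$
*with equality if and only if $R=R_*$.*

For $n=2$, (5.2) is an equality for every $R$, namely (1.1). Like Mulgund, we examine a minimizing configuration. Write $X_i=v_i'\mathbf Z$, where $\mathbf Z\sim N_n(0,I)$ and the $v_i$ are unit vectors.

**Proposition 5.2.** *Let $x>0$, and let $v_0,\dots,v_m$ $(m\ge2)$ be distinct unit vectors whose convex hull does not contain $0$. Then one of them can be moved on the unit sphere so that $\Pr[\,|\max_jv_j'\mathbf Z|\le x]$ strictly decreases.*

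*Proof.* Choose $e$ with $e'v_j>0$ for all $j$. The points $v_j/(e'v_j)$ are distinct. Label them so that $v_0/(e'v_0)$ is a vertex of their convex hull. For $j\ge1$, write
$$v_j=\cos\theta_j\,v_0+\sin\theta_j\,u_j,\qquad0<\theta_j<\pi,\quad u_j\perp v_0,\quad|u_j|=1,$$
and put $\tau_j=\tan(\theta_j/2)>0$.

If $0$ were in the convex hull of the $u_j$, a nontrivial nonnegative combination of $v_1,\dots,v_m$ would be a multiple of $v_0$. Taking the inner product with $e$ shows that the multiple would be positive, contrary to the choice of $v_0$. The point of that hull nearest to $0$ is therefore nonzero. Normalizing it gives a unit vector $d$ such that
$$d=\sum_{j\ge1}\lambda_ju_j,\qquad\lambda_j\ge0,\qquad u_j'd>0\ \ \text{for all }j\ge1.$$

Replace $v_0$ by $v_0(s)=\cos s\,v_0-\sin s\,d$. Define the sets
$$C_s=\{z:v_0(s)'z>x\},\qquad U=\{z:\max_{j\ge1}v_j'z>x\},\qquad K=\{z:\min_{j\ge1}v_j'z>x\},$$
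and put $B=U\setminus K$. Since $\mathbf Z\overset d=-\mathbf Z$, the probability that the absolute maximum exceeds $x$ is
$$\Pr[C_s\cup U]+\Pr[C_s\cap K]=1-\Phi(x)+\Pr[U]-\Pr[C_s\cap B].$$
It suffices to show that $J(s)=\Pr[C_s\cap B]$ satisfies $J'(0)<0$.

Let $\mathbf Y$ be the projection of $\mathbf Z$ onto $v_0^\perp$. For small $s$,
$$J(s)=\mathrm E\int_{(x+d'\mathbf Y\sin s)/\cos s}^\infty1_B(tv_0+\mathbf Y)\,\varphi(t)\,dt.$$
Almost surely the integrand is continuous at $t=x$, and the difference quotients are bounded by a constant multiple of $1+|\mathbf Y|$. Hence
$$J'(0)=-\varphi(x)\,\mathrm E\big[(d'\mathbf Y)\,1_B(xv_0+\mathbf Y)\big].$$

Write $\mathbf Y=rd+w$, where $r$ is standard normal and $w$ is an independent standard normal vector in $\{v_0,d\}^\perp$. Then $v_j'(xv_0+\mathbf Y)>x$ if and only if
$$r>r_j(w):=\frac{x\tau_j-u_j'w}{u_j'd}.$$
With $a(w)=\min_jr_j(w)$ and $b(w)=\max_jr_j(w)$, the point $xv_0+\mathbf Y$ lies in $B$ exactly when $a(w)<r\le b(w)$. Integrating over $r$ and using $w\overset d=-w$ gives
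$$J'(0)=-\varphi(x)\,\mathrm E\big[\varphi(a(w))-\varphi(b(-w))\big]. \tag{5.3}$$

The nonnegative weights $\lambda_ju_j'd$ sum to $1$. With these weights, the average of the $r_j(w)$ is the constant $c=x\sum_j\lambda_j\tau_j$. Thus $a(w)\le c\le b(-w)$. Also, if $j$ attains the minimum in $a(w)$, then
$$a(w)+b(-w)\ge r_j(w)+r_j(-w)>0.$$
Together these give
$$-b(-w)<a(w)\le c\le b(-w), \tag{5.4}$$
so the integrand in (5.3) is nonnegative.

If its expectation were zero, continuity and (5.4) would give $a\equiv b\equiv c$. Every $r_j$ would then be identically $c$, so $u_j=d$ and $x\tau_j=c$ for all $j\ge1$. This would make $v_1=\dots=v_m$, a contradiction. $\square$

*Proof of Theorem 5.1.* Fix $x>0$. Since each $X_i$ has a continuous distribution, $\Pr[\,|M|\le x]$ is continuous in the unit vectors $v_1,\dots,v_n\in\mathbb R^n$. It therefore attains a minimum, which is at most $\Pr_{R_*}[M\le x]$. Consider any minimizer.

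If it had at most two distinct vectors, the minimum would be $2\Phi(x)-1$ by (1.1). This is also $\Pr[M\le x]$ for the vector $(Z,-Z,\dots,-Z)$. By (5.1) it strictly exceeds $\Pr_{R_*}[M\le x]$, because $n\ge3$. Hence there are at least three distinct vectors.

Proposition 5.2, with repeated vectors moved together, now shows that $0$ lies in their convex hull. Then $M\ge0$, so the minimum equals $\Pr_R[M\le x]$. By (5.1), $R=R_*$. $\square$

**Remark 5.3.** Inequality (5.2) can be written as
$$\Pr\nolimits_R[M\le x]-\Pr\nolimits_{R_*}[M\le x]\ \ge\ \Pr\nolimits_R[M<-x].$$
For no $n$ can the right side be multiplied by a constant greater than $1$, since for $R=I$ both sides tend to $2^{-n}$ as $x\downarrow0$. $\square$

## References

*A proof and some consequences of the spherical cap conjecture* (2026). Preprint, arXiv:2612.06442.

Basu, D. (1964). Recovery of ancillary information. *Sankhyā A* **26**, 3–16.

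Flatto, L. and Shepp, L. (1990). Problem of the Nile. *SIAM Review* **32**, 302–304.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* **19**, 293–325.

Jiang, Y. (2009). *Factor Model Monte Carlo Methods for General Fund-of-Funds Portfolio Management*. PhD thesis, University of Washington.

Jiang, Y. and Perlman, M. D. (2012). Reverse exchangeability and extreme order statistics. arXiv:1206.4765.

Kagan, A. M. and Malinovsky, Y. (2013). On the Nile problem by Sir Ronald Fisher. arXiv:1302.0924.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society.

Liu, Y. and Xie, J. (2020). Cauchy combination test: a powerful test with analytic $p$-value calculation under arbitrary dependency structures. *Journal of the American Statistical Association* **115**, 393–402.

Mulgund, A. (2026). Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452.

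Pillai, N. S. and Meng, X.-L. (2016). An unexpected encounter with Cauchy and Lévy. *Annals of Statistics* **44**, 2089–2097.

Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *Annals of Mathematical Statistics* **29**, 1028–1045.
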